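# Sparse Tensor Trace-Ratio Problem: The Exact Approximation Threshold and the Optimality of Diagonal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu recently proposed to select features in multilinear discriminant analysis by maximizing a t-product trace ratio over projection tensors with $k$ nonzero horizontal slices. We ask what fraction of the optimum can be guaranteed in polynomial time. For $c$ classes, reduced dimension $d$, and a total scatter tensor of condition number at most $\kappa$, the answer is $\kappa^{-1}\min\{1,d/(c-1)\}$. This fraction is attained by sorting the diagonal of the between-class scatter tensor, and attaining any larger constant is NP-hard. The hardness persists, with a restricted condition number, under the full row rank condition that gives the dense problem a closed-form solution. We also treat two special regimes. With logarithmically many frontal slices, the factor $d/(c-1)$ can be removed, so it is caused by the third mode. With $k=d+1$, we determine the best guarantee within a factor of three.

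**Mathematics Subject Classification (2020)** 65F15 · 15A69 · 68Q17

## 1 Introduction

The trace ratio is a standard criterion for supervised dimensionality reduction [2]. Dufrenois *et al.* [4] and Bouallala *et al.* [5] extended it to third-order data through tensor-tensor products such as the t-product [3]. Li and Wu [1] solved the resulting problem in closed form when $\mathrm{bcirc}(\mathcal X^T)$ has full row rank, where $\mathcal X$ is the training tensor. They also introduced a sparse model, in which all Fourier slices of the projection tensor must use the same $k$ features. They replace this model by a least-squares problem, and select features by repeatedly sorting the diagonal of a tensor of tubal rank at most $d$. No approximation guarantee is given.

More is known for matrices. Nie *et al.* [6] solved the trace-ratio selection problem with $k=d$. For row-sparse principal component analysis (PCA), Tian *et al.* [7] showed that diagonal sorting is exact when the rank is at most $d$. Del Pia [8] gave an exact polynomial-time algorithm for every fixed rank. Das and Kempe [9] bounded the loss of sorting in subset regression in terms of sparse eigenvalues.

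On the negative side, sparse discriminant analysis is NP-hard to solve exactly [10]. Chan *et al.* [11] proved that sparse PCA is NP-hard to approximate within some constant close to one. They obtained arbitrary constants under the Small-Set Expansion Hypothesis; see Tang *et al.* [12] for a recent comparison of conditional results. To our knowledge, no sharp NP-hardness threshold is known for a sparse trace-ratio problem, in either matrix or tensor form.

This leads to the following question. *When all Fourier slices must share their features, how much better than a single diagonal sort can an efficient algorithm be?* Our results are as follows.

- **The exact threshold.** A single sort guarantees the fraction
$$\alpha=\frac1\kappa\min\Big\{1,\frac d{c-1}\Big\}$$
of the optimum. For all fixed $c\ge2$, $d\ge1$, $\kappa>1$ and $\varepsilon>0$, guaranteeing $\alpha+\varepsilon$ is NP-hard (Theorems 1 and 3). For the usual choice $d=c-1$, this remains true even if the algorithm may select any constant multiple of $k$ features (Corollary 2).
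- **The role of the third mode.** With logarithmically many frontal slices, the fraction $(1-\varepsilon)/\kappa$ is attainable (Theorem 4). In general, the fixed-rank theorem of [8] has no tensor analogue: at tubal rank $d+1$, it is already NP-hard to beat sorting (Corollary 1).
- **One additional feature.** The case $k=d$ is solvable exactly. For $k=d+1$, the best guarantee lies between $d/(d+\kappa)$ and $d/(d+(\kappa-1)/3)$ (Theorems 5 and 6).

The algorithms adapt the matrix ideas above, and the main contribution is the matching hardness. We reduce from Khot's smooth Label Cover [13], following its use for geometric problems by Guruswami *et al.* [16]. The random relabelings we use are modeled on the partition systems of Feige [14]. The additional ingredient is a family of orthogonal projectors, built from finite-field characters, which tests consistency of labels without enlarging the condition number.

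Section 2 fixes the notation and the model. Section 3 establishes the threshold, and Section 4 treats the two special regimes. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

Table 1 collects the notation. The symbol $\mathbb E$ always denotes a uniform average over a finite set.

**Table 1** Notations

| Notation | Description |
|---|---|
| $n_1,\ m,\ n_3$ | Numbers of features, samples and frontal slices |
| $c,\ d,\ k$ | Number of classes, reduced dimension, number of selected features |
| $r,\ s$ | $r=c-1$ and $s=\min\{d,r\}$ |
| $M[J]$ | Principal submatrix of $M$ on the index set $J$ |
| $D_J$ | Diagonal projector onto the coordinates in $J$ |
| $\phi_d(M)$ | Sum of the $d$ largest eigenvalues of a Hermitian matrix $M$ |
| $N(u)$ | Set of neighbors of a vertex $u$ |

### 2.2 The t-product

For a real tensor $\mathcal A$, let $\widehat{\mathcal A}^{(j)}$, $j=1,\dots,n_3$, be the frontal slices of its Fourier transform along the third mode. A list of matrices arises in this way exactly when the first is real and those with indices $j$ and $n_3+2-j$ are complex conjugates.

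The t-product $\ast$ and the tensor transpose act on Fourier slices as the matrix product and the conjugate transpose [3]. All Fourier slices of the identity tensor $\mathcal I$ are identity matrices. The first frontal slice and the trace satisfy
$$\mathcal A^{(1)}=\mathbb E_j\,\widehat{\mathcal A}^{(j)},\qquad \operatorname{tr}(\mathcal A)=\operatorname{tr}(\mathcal A^{(1)}).$$
We write $\mathrm{bcirc}(\mathcal A)$ for the block circulant matrix of the frontal slices, and $\operatorname{cond}(\mathcal A)$ for its spectral condition number.

### 2.3 Sparse multilinear discriminant analysis

Let $\mathcal X\in\mathbb R^{n_1\times m\times n_3}$ contain $m$ samples from $c$ classes. Choose an orthogonal matrix $[\mathbf 1/\sqrt m,\ Y,\ Y_\perp]$ in which the $r$ columns of $Y$ span the centered class indicator vectors. The between-class and total scatter tensors $\mathcal S_b$ and $\mathcal S_t$ have Fourier slices
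$$A_j=H_jH_j^H,\qquad B_j=A_j+G_jG_j^H,\qquad\text{where}\quad H_j=\widehat{\mathcal X}^{(j)}Y,\quad G_j=\widehat{\mathcal X}^{(j)}Y_\perp. \tag{1}$$

For an index set $J$ with $|J|\ge d$, let $\mathbb K(J)$ consist of the tensors $\mathcal V\in\mathbb R^{n_1\times d\times n_3}$ with $\mathcal V^T\ast\mathcal V=\mathcal I$ whose horizontal slices outside $J$ vanish. The sparse tensor trace-ratio problem is
$$\rho_k=\max_{|J|=k}\rho(J),\qquad \rho(J)=\max_{\mathcal V\in\mathbb K(J)}\frac{\operatorname{tr}(\mathcal V^T\ast\mathcal S_b\ast\mathcal V)}{\operatorname{tr}(\mathcal V^T\ast\mathcal S_t\ast\mathcal V)}. \tag{2}$$
The model in [1] asks for exactly $k$ nonzero horizontal slices. Such tensors are dense in $\mathbb K(J)$, so the supremum is the same.

**Definition 1.** The data are *$\kappa$-conditioned* if there is $\mu>0$ such that $\mu I\preceq B_j[J]\preceq\kappa\mu I$ for all $j$ and all $J$ with $|J|=k$.

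This holds whenever $\operatorname{cond}(\mathcal S_t)\le\kappa$, but it also allows $\mathcal S_t$ to be singular. Put
$$f_i=\mathcal S_b^{(1)}(i,i),\qquad v_i=\mathcal S_t^{(1)}(i,i),\qquad \Phi(J)=\mathbb E_j\,\phi_d(A_j[J]).$$
Thus $f_i$ and $v_i$ are the between-class and total sums of squares of the $i$-th horizontal slice of $\mathcal X$.

**Lemma 1.** *For $\kappa$-conditioned data and $|J|=k$:*

(i) $\Phi(J)/(d\kappa\mu)\le\rho(J)\le\Phi(J)/(d\mu)$.

(ii) $\frac sr\sum_{i\in J}f_i\le\Phi(J)\le\sum_{i\in J}f_i$.

(iii) $\rho(J)\ge\tau$ *if and only if* $\mathbb E_j\,\phi_d(A_j[J]-\tau B_j[J])\ge0$.

*Proof.* Apply Ky Fan's maximum principle in each Fourier slice, choosing conjugate eigenvectors in conjugate slices. This gives
$$\max_{\mathcal V\in\mathbb K(J)}\operatorname{tr}\big(\mathcal V^T\ast(\mathcal S_b-\tau\mathcal S_t)\ast\mathcal V\big)=\mathbb E_j\,\phi_d(A_j[J]-\tau B_j[J]).$$
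The denominator in (2) lies in $[d\mu,d\kappa\mu]$. Hence (iii) follows, and the case $\tau=0$ gives (i). Part (ii) holds because $A_j[J]$ is positive semidefinite of rank at most $r$. ∎

**Remark 1.** In complexity statements the data are rational, and an algorithm only has to return $J$. Our reductions produce data with $\mu\ge1/2$ and thresholds of polynomial bit length. Suppose that either $\rho(J)\ge\tau_2$ or $\rho(J)\le\tau_1$, where $\tau_1<\tau_2$. At the midpoint $\tau$, the quantity in (iii) has modulus at least $(\tau_2-\tau_1)/4$. Its sign can therefore be found in polynomial time. Consequently, an NP-hard gap in the optimal value also makes it NP-hard to find a correspondingly good set $J$.

## 3 An optimal approximation algorithm for the sparse tensor trace-ratio problem

### 3.1 Diagonal selection

The following algorithm applies the sorting step of [7, 1] once, directly to $\mathcal S_b$. It never uses $\mathcal S_t$.

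> **Algorithm 1** Diagonal selection
>
> **Input:** The tensor $\mathcal X$, its class labels, and $d\le k\le n_1$.
> **Output:** An index set $J_1$ and a tensor $\mathcal V\in\mathbb K(J_1)$.
>
> 1. Compute $f_1,\dots,f_{n_1}$ from the class centroids.
> 2. Let $J_1$ contain the indices of the $k$ largest values.
> 3. Fill $\widehat{\mathcal V}^{(j)}(J_1,:)$ with $d$ leading orthonormal eigenvectors of $A_j[J_1]$, respecting conjugate symmetry.

**Theorem 1.** *For $\kappa$-conditioned data, $\rho(J_1)\ge\alpha\rho_k$, where $\alpha=s/(r\kappa)$. The tensor returned by Algorithm 1 already satisfies this bound.*

*Proof.* Let $J^*$ be optimal. The returned tensor has numerator $\Phi(J_1)$. By Lemma 1, its ratio is at least
$$\frac{\Phi(J_1)}{d\kappa\mu}\ge\frac{\alpha}{d\mu}\sum_{i\in J_1}f_i\ge\frac{\alpha}{d\mu}\sum_{i\in J^*}f_i\ge\alpha\,\frac{\Phi(J^*)}{d\mu}\ge\alpha\rho_k.\qquad∎$$

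### 3.2 Auxiliary results

A *Label Cover instance* is a biregular bipartite graph with parts $U$ and $Z$, together with a map $\pi_{uz}:\Sigma\to\Gamma$ for each edge. A labeling assigns $a_u\in\Sigma$ to each $u\in U$ and $b_z\in\Gamma$ to each $z\in Z$. It satisfies the edge $uz$ if $\pi_{uz}(a_u)=b_z$. The instance is *$\eta$-smooth* if
$$\Pr_{z\in N(u)}\big[\pi_{uz}(a)=\pi_{uz}(a')\big]\le\eta\qquad\text{for all }u\in U\text{ and }a\ne a'.$$

**Theorem 2** (Khot [13], using [14, 15]). *For every $\eta\in(0,1)$ there are finite sets $\Sigma,\Gamma$ and an integer $t$ with the following property. For $\eta$-smooth instances in which every $z\in Z$ has degree $t$, it is NP-hard to distinguish between two cases:*

- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies at most a fraction $\eta^3$ of the edges.*

To check these parameters, start from the gap version of 3SAT in which each variable occurs five times [14]. A vertex $u$ is a $T$-tuple of clauses, labeled by a satisfying assignment for each clause. Its neighbors arise by replacing $R$ of the clauses by one of their variables. Then $t=5^R$ and the smoothness is $R/T$. The soundness is $2^{-\Omega(R)}$ by parallel repetition [15], applied after conditioning on the unchanged coordinates.

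For vectors $x_u\in[0,1]^\Sigma$, define $\pi_{uz}x_u$ and $y_z$ in $\mathbb R^\Gamma$ by
$$(\pi_{uz}x_u)(b)=\sum_{a:\,\pi_{uz}(a)=b}x_u(a),\qquad y_z=\mathbb E_{u\in N(z)}\,\pi_{uz}x_u. \tag{3}$$
Biregularity gives $\mathbb E_z\|y_z\|_1=\mathbb E_u\|x_u\|_1$. The next lemma is a decoding argument of the kind used in [13, 16].

**Lemma 2.** *In the NO case, if $\mathbb E_u\|x_u\|_1\le\beta$ with $\beta\ge1$, then $\mathbb E_z\|y_z\|_2\le3\beta\sqrt\eta$.*

*Proof.* Call $u$ heavy if $\|x_u\|_1>1/\eta$, and light otherwise. Write $y_z=y_z'+y_z''$ for the contributions of heavy and light vertices to (3).

For heavy $u$ we have $\|x_u\|_2^2\le\|x_u\|_1\le\eta\|x_u\|_1^2$. Smoothness therefore gives
$$\mathbb E_{z\in N(u)}\|\pi_{uz}x_u\|_2^2\le\|x_u\|_2^2+\eta\|x_u\|_1^2\le2\eta\|x_u\|_1^2.$$
By the triangle inequality, Jensen's inequality and biregularity, $\mathbb E_z\|y_z'\|_2\le\beta\sqrt{2\eta}$.

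Now label all vertices independently at random. A light vertex $u$ receives $a$ with probability at least $\eta x_u(a)$, and $z$ receives $b$ with probability at least $\eta y_z''(b)$. This is possible because each family of lower bounds sums to at most one. The expected fraction of satisfied edges is at least $\eta^2\,\mathbb E_z\|y_z''\|_2^2$, and it is at most $\eta^3$. Hence $\mathbb E_z\|y_z''\|_2\le\sqrt\eta$. Adding the two estimates proves the lemma. ∎

It is convenient to prescribe the Fourier slices first and construct the data afterwards.

**Definition 2.** Let $\kappa_0\ge1$ be rational. A *design* is a list of rational pairs $(H_j,B_j)$, $j=1,\dots,n_3$, with $H_j$ of size $n\times r$ and $I\preceq B_j\preceq\kappa_0I$. The pairs with indices $j$ and $n_3+2-j$ must be equal. Its values $\rho^\circ(J)$ and $\rho_k^\circ$ are defined by (2), using the Fourier slices $A_j=H_jH_j^T$ and $B_j$.

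**Lemma 3.** *Let a design and a rational $\zeta\in(0,1/2)$ be given, and put $\kappa_1=(\kappa_0+\zeta)/(1-\zeta)$.*

(a) *In polynomial time one can compute a rational $\sigma>0$ and rational data with $c$ classes such that $\operatorname{cond}(\mathcal S_t)\le\kappa_1$ and, for every $J$,*
$$\frac{\rho^\circ(J)-\zeta}{1+\zeta}\le\frac{\rho(J)}{\sigma^2}\le\frac{\rho^\circ(J)+\zeta}{1-\zeta}. \tag{4}$$

(b) *For fixed $\zeta,\kappa_0$ and any $d\le k\le n$, one can instead compute, in polynomial time, $\kappa_1$-conditioned data for which $\mathrm{bcirc}(\mathcal X^T)$ has full row rank and (4) holds for the optimal values $\rho_k^\circ$ and $\rho_k$.*

*Proof.* (a) Divide $m=n+c$ samples into $c$ nonempty classes. Choose a rational $\sigma\le1$ with $\sigma^2\|H_j\|_F^2\le\zeta/4$ for all $j$. Let $G_j$ be the Cholesky factor of $B_j$, and set
$$\widehat{\mathcal X}^{(j)}=\sigma H_jY^T+G_jY_\perp^T.$$
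This defines a real tensor. By (1), its scatter slices are $\sigma^2A_j$ and $B_j+\sigma^2A_j$.

The entries of $\mathcal X$ are sums of products of rationals, square roots and roots of unity, and the scatter tensors are quadratic in them. Rounding to polynomially many bits therefore gives rational data with
$$\big\|\sigma^{-2}\widehat{\mathcal S}_b^{(j)}-A_j\big\|_2\le\zeta,\qquad \big\|\widehat{\mathcal S}_t^{(j)}-B_j\big\|_2\le\zeta. \tag{5}$$
The second estimate bounds the condition number. For each feasible tensor, the rescaled numerator and the denominator differ from those of the design by at most $\zeta d$. The denominator of the design is at least $d$, so (4) follows.

(b) Put $M=\lceil4k\kappa_0/\zeta\rceil$. Add $cM$ dummy features by appending zero rows to $H_j$ and replacing $B_j$ by $B_j\oplus\kappa_0I_{cM}$.

This does not change $\rho_k^\circ$. Indeed, for $\tau\ge0$, each dummy feature in $J$ contributes the eigenvalue $-\tau\kappa_0$ to $A_j[J]-\tau B_j[J]$, and no eigenvalue can be smaller. By interlacing, replacing the dummy features by unused original ones decreases none of the ordered eigenvalues. Lemma 1(iii), whose proof also applies to designs, gives the claim.

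Choose $P\in\mathbb R^{M\times(M-1)}$ with $PP^T=I-\mathbf 1\mathbf 1^T/M$. Repeat the construction in (a) with the factor $G_j\oplus\sqrt{\kappa_0}\,(I_c\otimes P)$. This factor has $n+cM-c$ columns, so now $m=n_1=n+cM$. On each $k\times k$ principal submatrix, the additional error is at most $\kappa_0k/M\le\zeta/4$.

After rounding, add $\xi\mathcal I$ to $\mathcal X$. The square matrix $\mathrm{bcirc}(\mathcal X^T)+\xi I$ is singular for at most $n_1n_3$ values of $\xi$. Testing $n_1n_3+1$ sufficiently small rationals of polynomial bit length gives full rank while preserving (5) on all $k\times k$ principal submatrices. The argument of (a) completes the proof. ∎

### 3.3 Theoretical analysis

Fix a rational $\kappa_0>1$ and a rational $\gamma\in(0,1/4)$. Take an instance from Theorem 2. Put $K=d|\Sigma|^t$, and let $Q$ be a power of two with $Q-1\ge K^2/\gamma^2$.

The features are the tuples
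$$(u,a,i,q)\in U\times\Sigma\times\{1,\dots,s\}\times\mathbb F_Q.$$
The $sQ$ features with given $u$ and $a$ form the *block* $(u,a)$. Set
$$k=sQ|U|,\qquad \nu=tsQ.$$
For a feature set $J$, let $x_u(a)$ be the fraction of the block $(u,a)$ contained in $J$, and define $y_z$ by (3). Then $\mathbb E_z\|y_z\|_1=|J|/k$.

In the YES case, fix a satisfying labeling and let $J_0$ be the union of the blocks $(u,a_u)$. Note that $|J_0|=k\ge d$.

We construct two kinds of slices, one for each factor of $\alpha$.

**(i) Signal slices.** There is one pair $(H,B)$ for each $z\in Z$ and each map $g:\Gamma\to\mathbb Z_r$. We take $B=\kappa_0I$ and index the columns of $H$ by $\mathbb Z_r$. If $u\in N(z)$, row $(u,a,i,q)$ of $H$ has a single entry $1$, in column $g(\pi_{uz}(a))+i$. All other entries are zero.

**Lemma 4.** *For every $J$ with $|J|\ge d$ and every $z$,*
$$\mathbb E_g\,\phi_d\big((HH^T)[J]\big)\le\nu\Big(\frac sr\|y_z\|_1+\sqrt s\,\|y_z\|_2\Big).$$
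*In the YES case, $\phi_d((HH^T)[J_0])=\nu$ in every signal slice.*

*Proof.* The matrix $(HH^T)[J]$ has the same nonzero eigenvalues as the diagonal $r\times r$ matrix $H^TD_JH$. Write the latter as $\nu\operatorname{diag}(w)$. The quantity to be bounded is $\nu$ times the sum of the $s$ largest entries of $w$.

Group the features according to $b=\pi_{uz}(a)$. Then $w=\sum_bw_b$, where $w_b$ is a fixed nonnegative vector of total mass $y_z(b)$, cyclically shifted by $g(b)$. For uniformly random $g$, these vectors are independent. Hence
$$\mathbb E_gw=\frac{\|y_z\|_1}{r}\mathbf 1,\qquad \mathbb E_g\|w-\mathbb E_gw\|_2^2\le\sum_by_z(b)^2.$$
Any $s$ entries of $w$ sum to at most $\frac sr\|y_z\|_1+\sqrt s\,\|w-\mathbb E_gw\|_2$. Averaging gives the inequality.

For $J_0$, only the label $b_z$ occurs. Thus $w$ has $s$ entries equal to $1/s$, and its other entries vanish. ∎

**(ii) Noise slices.** Let $\Lambda_z$ be the set of maps $\lambda:N(z)\to\Sigma$ for which $\pi_{uz}(\lambda(u))$ does not depend on $u$. Since $d|\Lambda_z|\le K<Q$, we can fix an injection
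$$\iota:\Lambda_z\times\{1,\dots,d\}\to\mathbb F_Q.$$
Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character.

For each $z$ and each nonzero $\theta\in\mathbb F_Q$, define a matrix $W$ with columns indexed by $(\lambda,l)\in\Lambda_z\times\{1,\dots,d\}$:
$$W\big((u,a,i,q),(\lambda,l)\big)=\begin{cases}\nu^{-1/2}\chi\big(\theta\,\iota(\lambda,l)\,q\big),&u\in N(z),\ a=\lambda(u),\\[2pt]0,&\text{otherwise.}\end{cases}$$
Each column has $\nu$ nonzero entries, and summing over $q$ shows that distinct columns are orthogonal. Thus $WW^T$ is a rational orthogonal projector, although the supports of the columns may overlap. The noise pair for $(z,\theta)$ is
$$H=O,\qquad B=\kappa_0I-(\kappa_0-1)WW^T.$$
In particular, $I\preceq B\preceq\kappa_0I$.

Restricting to $J$ may destroy the orthogonality of the columns. The next lemma shows that a single set $J$ cannot exploit this for many values of $\theta$. This is where the common support of the Fourier slices is used.

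**Lemma 5.** *For every $J$ and every $z$,*
$$\mathbb E_\theta\big\|(WW^T)[J]\big\|_2\le\|y_z\|_2+\gamma.$$
*In the YES case, every matrix $W$ has $d$ columns supported on $J_0$.*

*Proof.* The norm in question equals $\|W^TD_JW\|_2$. Let $b$ be the common projection of $\lambda\in\Lambda_z$. The diagonal entry of $W^TD_JW$ at $(\lambda,l)$ is
$$\mathbb E_{u\in N(z)}\,x_u(\lambda(u))\le y_z(b)\le\|y_z\|_2.$$

For distinct columns $(\lambda,l)$ and $(\lambda',l')$, put $\Delta=\iota(\lambda,l)+\iota(\lambda',l')$. This is nonzero because the field has characteristic two. The corresponding entry equals $\mathbb E_q\,\psi(q)\chi(\theta\Delta q)$, where
$$\psi(q)=\frac1{ts}\,\#\big\{(u,i):u\in N(z),\ \lambda(u)=\lambda'(u),\ (u,\lambda(u),i,q)\in J\big\}.$$
The function $\psi$ takes values in $[0,1]$ and does not depend on $\theta$. As $\theta$ varies, the entry runs through the nontrivial Fourier coefficients of $\psi$. By Parseval's identity, its mean square is at most $1/(Q-1)$.

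There are at most $K^2$ entries. The off-diagonal part therefore has mean Frobenius norm at most $K/\sqrt{Q-1}\le\gamma$, which proves the inequality.

In the YES case, take the $d$ columns belonging to the map $\lambda(u)=a_u$. ∎

Combining the two kinds of slices gives the main result.

**Theorem 3.** *Fix integers $c\ge2$, $d\ge1$ and real numbers $\kappa>1$, $\varepsilon>0$. For $\kappa$-conditioned data with $c$ classes, it is NP-hard to find a set $J$ of $k$ features with*
$$\rho(J)\ge\Big(\frac1\kappa\min\Big\{1,\frac d{c-1}\Big\}+\varepsilon\Big)\rho_k.$$
*This remains true under either one of the following additional assumptions:*

(a) $\operatorname{cond}(\mathcal S_t)\le\kappa$;

(b) $\mathrm{bcirc}(\mathcal X^T)$ *has full row rank.*

*Proof.* Take $\kappa_0<\kappa$ and $\eta=\gamma^2/9$. List every signal pair once and every noise pair $L$ times. The design consists of the pair $(O,\kappa_0I)$, then this list, and then the list in reverse order.

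There are $|Z|r^{|\Gamma|}$ signal pairs and $|Z|(Q-1)$ noise pairs. We can therefore choose a constant $L$ such that noise slices form at least a fraction $1-\gamma$ of the design. The fraction $p$ of signal slices is bounded below by a positive constant, and the design has polynomial size.

*YES case.* Use the support $J_0$. In the signal slices take leading eigenvectors, and in the noise slices take the $d$ columns from Lemma 5. In the first slice take any real orthonormal frame supported on $J_0$. The numerator is $p\nu$ by Lemma 4. A noise slice has denominator trace $d$, and every other slice has denominator trace $d\kappa_0$. Hence
$$\rho_k^\circ\ge\frac{p\nu}{d(1+\gamma\kappa_0)}. \tag{6}$$

*NO case.* Let $|J|=k$ and $\mathcal V\in\mathbb K(J)$. Lemma 2 gives $\mathbb E_z\|y_z\|_2\le\gamma$. By Lemma 4, the numerator is at most $p\nu(s/r+\gamma\sqrt s)$. In a noise slice,
$$B[J]\succeq\kappa_0\big(1-\|(WW^T)[J]\|_2\big)I.$$
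By Lemma 5, the denominator is at least $d\kappa_0(1-2\gamma)$. Hence
$$\rho_k^\circ\le\frac{p\nu\,(s/r+\gamma\sqrt s)}{d\kappa_0(1-2\gamma)}. \tag{7}$$

The quotient of the bounds in (7) and (6) tends to $\alpha$ as $\gamma\to0$ and $\kappa_0\to\kappa$. Fix these constants so that it is below $\alpha+\varepsilon/4$. Apply either part of Lemma 3 with a sufficiently small constant $\zeta$, so that in particular $\kappa_1\le\kappa$.

We obtain admissible data and a computable $\tau>0$ such that $\rho_k\ge\tau$ in the YES case and $\rho_k\le(\alpha+\varepsilon/2)\tau$ in the NO case. Theorem 2 and Remark 1 complete the proof. ∎

The first consequence concerns the trace problem underlying the selection step of [1].

**Corollary 1.** *Fix $r>d$ and $\varepsilon>0$. Consider maximizing $\operatorname{tr}(\mathcal V^T\ast\mathcal A\ast\mathcal V)$ over $|J|=k$ and $\mathcal V\in\mathbb K(J)$, where $\mathcal A$ is positive semidefinite of tubal rank at most $r$. Sorting the diagonal of $\mathcal A^{(1)}$ guarantees the fraction $d/r$, and guaranteeing $d/r+\varepsilon$ is NP-hard.*

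*Proof.* Every Fourier slice of $\mathcal A$ has rank at most $r$, so the guarantee follows as in Lemma 1(ii). Suppose an algorithm guarantees $d/r+\varepsilon$, and apply it to $\mathcal S_b$ with $c=r+1$. By Lemma 1(i), it guarantees $\alpha+\varepsilon/\kappa$ for (2). This is NP-hard by Theorem 3. ∎

The second consequence shows that, for $d\ge c-1$, a larger feature budget does not improve the threshold.

**Corollary 2.** *Fix $c\ge2$, $d\ge1$, $\kappa>1$, $\beta\ge1$ and $\varepsilon>0$. For data with $\operatorname{cond}(\mathcal S_t)\le\kappa$, it is NP-hard to find $J$ with $d\le|J|\le\beta k$ and $\rho(J)\ge(1/\kappa+\varepsilon)\rho_k$.*

*Proof.* Use the construction above with $\eta=(\gamma/(6\beta))^2$, and omit the signal slices. Add one feature, giving each $W$ an additional zero row, and put $k=sQ|U|+1$. In the first slice, keep $B=\kappa_0I$ and let $H$ have a single entry $1$, in the new row.

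In the YES case, $J_0$ together with the new feature has numerator $1/n_3$ and denominator at most $d(1+\gamma\kappa_0)$.

In the NO case, every numerator is at most $1/n_3$. If $|J|\le\beta k$, then $\mathbb E_u\|x_u\|_1\le2\beta$. Lemmas 2 and 5 again bound the denominator below by $d\kappa_0(1-2\gamma)$.

The gap tends to $1/\kappa$ as $\gamma\to0$ and $\kappa_0\to\kappa$. Apply Lemma 3(a), with $\zeta$ a sufficiently small constant multiple of $1/n_3$, and then Remark 1. ∎

## 4 Improved guarantees in two special regimes

In Theorem 3, both $n_3$ and $k-d$ grow with the instance. We now restrict each of them in turn.

### 4.1 Few frontal slices

The following argument applies the low-dimensional net technique of Asteris *et al.* [17] to all Fourier slices at once.

**Theorem 4.** *Fix $c$, $d$ and $\varepsilon\in(0,1)$. For $\kappa$-conditioned data, a set $J$ of $k$ features with $\rho(J)\ge(1-\varepsilon)\rho_k/\kappa$ can be found in time $C^{n_3}$ times a polynomial in the input size. Here $C$ depends only on $c,d,\varepsilon$.*

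*Proof.* By Theorem 1 we may assume $d<r$. Let $h_{ji}$ be the $i$-th row of $H_j$. Then
$$\phi_d(A_j[J])=\max_P\sum_{i\in J}h_{ji}Ph_{ji}^H,$$
where $P$ ranges over the orthogonal projectors of rank $d$ on $\mathbb C^r$. Fix a net of $C$ such projectors with spectral-norm radius $\varepsilon d/(2r)$.

For each tuple $(P_1,\dots,P_{n_3})$ from the net, select the $k$ largest scores $\mathbb E_j\,h_{ji}P_jh_{ji}^H$. Keep the tuple and the set $J$ with the largest total score.

This total is at most $\Phi(J)$. If $J^*$ maximizes $\Phi$, then by Lemma 1(ii) the total is at least
$$\Phi(J^*)-\frac{\varepsilon d}{2r}\sum_{i\in J^*}f_i\ge\Big(1-\frac\varepsilon2\Big)\Phi(J^*).$$
Computing each score within $\varepsilon d\max_if_i/(4kr)$ loses at most another $\varepsilon\Phi(J^*)/2$. Lemma 1(i) finishes the proof. ∎

For $n_3=O(\log n_1)$ the running time is polynomial. Thus, unless $\mathrm P=\mathrm{NP}$, the tensor problem with $d<c-1$ is strictly harder to approximate than its matrix counterpart.

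### 4.2 Few additional features

When $k$ is close to $d$, the subset criterion of Nie *et al.* [6] gives a second guarantee. Let $J_2$ maximize
$$R(J)=\frac{\sum_{i\in J}f_i}{\sum_{i\in J}v_i}$$
over $|J|=k$. This linear fractional selection problem is solvable in polynomial time [18].

**Theorem 5.** *For $\kappa$-conditioned data,*
$$\rho(J_2)\ge\frac d{d+(k-d)\kappa}\,\rho_k.$$
*In particular, $J_2$ is optimal when $k=d$.*

*Proof.* The sum $\sum_{i\in J'}(f_i-R(J_2)v_i)$ has mean zero over the $d$-element subsets $J'$ of $J_2$. Some such subset therefore has $R(J')\ge R(J_2)$. The tensor that extracts the horizontal slices in $J'$ has trace ratio $R(J')$. Hence $\rho(J_2)\ge R(J_2)$.

Now let $|J|=k$, and let $\mathcal V\in\mathbb K(J)$ have denominator $D\ge d\mu$. Completing each Fourier slice of $\mathcal V$ to a unitary matrix on $J$ gives
$$\sum_{i\in J}v_i\le D+(k-d)\kappa\mu\le\Big(1+\frac{(k-d)\kappa}d\Big)D.$$
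The numerator is at most $\sum_{i\in J}f_i\le R(J_2)\sum_{i\in J}v_i$. Thus $\rho_k\le\big(1+(k-d)\kappa/d\big)R(J_2)$. ∎

For one additional feature, this guarantee cannot be improved by a factor of three.

**Theorem 6.** *Let $\kappa=\kappa(d)\ge2$ be rational and computable in time polynomial in $d$. Consider instances with $k=c=d+1$ and $\operatorname{cond}(\mathcal S_t)\le\kappa$, where $d$ is part of the input. It is NP-hard to find a set $J$ of $k$ features with*
$$\rho(J)\ge\frac d{d+(\kappa-1)/3}\,\rho_k.$$

*Proof.* We use Feige's covering construction [14]. Take an instance from Theorem 2 with $3\sqrt\eta\le0.007$ and $|U|\ge2$. The features are the pairs $(u,a)$, and $k=|U|$. Put $\kappa_0=1+0.99(\kappa-1)$.

For each $z$ and each map $g:\Gamma\to N(z)$, define
$$T=\{(u,a):u\in N(z),\ g(\pi_{uz}(a))=u\},\qquad H=O,\qquad B=I+(\kappa_0-1)D_T.$$
The first slice of the design has $H=\mathbf 1e_1^T$ and $B=I$. The remaining slices contain the above pairs equally often, in symmetric order, with $n_3\ge100$.

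Let $|J|=k$, and let $x_u(a)$ indicate whether $(u,a)\in J$. The largest numerator is $k/n_3$. In the slice $(z,g)$, the $d=k-1$ smallest eigenvalues of $B[J]$ sum to
$$d+(\kappa_0-1)\max\{|J\cap T|-1,0\}.$$
Since $\mathbb E_{z,g}|J\cap T|=\mathbb E_z\|y_z\|_1=1$, the mean of this maximum is $\omega=\Pr_{z,g}[J\cap T=\varnothing]$. The numerator and denominator can be optimized in separate slices, so
$$\rho^\circ(J)=\frac{k/n_3}{d+(\kappa_0-1)(1-1/n_3)\,\omega}.$$

In the YES case, the set $\{(u,a_u):u\in U\}$ meets each $T$ exactly once, at $u=g(b_z)$. Thus $\omega=0$.

In the NO case, fix $z$. Let $p_b$ be the probability that $J\cap T$ contains a pair $(u,a)$ with $\pi_{uz}(a)=b$. This event depends only on $g(b)$, and $p_b\le y_z(b)$. Moreover,
$$\prod_be^{-p_b}-\prod_b(1-p_b)\le\min\Big\{1,\ \frac12\sum_bp_b^2\Big\}\le\|y_z\|_2.$$
Jensen's inequality and Lemma 2 give
$$\omega\ge\mathbb E_z\big(e^{-\|y_z\|_1}-\|y_z\|_2\big)\ge e^{-1}-0.007>0.36.$$

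The NO value is therefore at most $d/(d+0.35(\kappa-1))$ times the YES value. Since $0.35>1/3$, Lemma 3(a) preserves the required gap and the bound on the condition number for some $\zeta$ of polynomial bit length. Remark 1 completes the proof. ∎

## 5 Examples

The examples below are exact calculations.

**Example 1.** In [1], problem (2) is replaced by minimizing $\|\mathcal X^T\ast\mathcal F-\overline{\mathcal Y}\|_F$ under the same constraints. Here $\overline{\mathcal Y}$ may be taken to have all Fourier slices equal to $Y$. Even an exact minimizer of this model has no guarantee depending only on $c$, $d$ and $\kappa$.

Take $n_1=c=2$, $m=4$, $d=k=1$ and $n_3\ge5$. Set
$$h_1=\begin{bmatrix}1/2\\1/n_3\end{bmatrix},\qquad h_j=\begin{bmatrix}0\\1/n_3\end{bmatrix}\quad(j\ge2),\qquad \widehat{\mathcal X}^{(j)}=h_jY^T+(I-h_jh_j^T)^{1/2}Y_\perp^T.$$
The data are centered and $\mathcal S_t=\mathcal I$. With support $\{i\}$, the trace ratio is $\mathbb E_j|h_j(i)|^2$, and the smallest squared residual is $2-2\,\mathbb E_j|h_j(i)|$.

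**Table 2** Example 1: the two possible supports

| Support | Trace ratio | Smallest squared residual |
|---|---|---|
| $\{1\}$ | $1/(4n_3)$ | $2-1/n_3$ |
| $\{2\}$ | $1/n_3^2$ | $2-2/n_3$ |

The least-squares model selects the second feature and attains only the fraction $4/n_3$ of the optimum. Algorithm 1 selects the first feature and is exact.

**Example 2.** The COIL20 experiment in [1] uses $c=k=20$ and $d=19$, so it has the shape considered in Theorem 6. Theorem 1 guarantees the fraction $1/\kappa$, while Theorem 5 guarantees $19/(19+\kappa)$. The second bound is better whenever $\kappa>19/18$. For the AR2600 parameters $d=30$ and $k=40$, Theorem 5 guarantees $3/(3+\kappa)$.

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the best constant that can be guaranteed in polynomial time for the sparse tensor trace-ratio problem is $\kappa^{-1}\min\{1,d/(c-1)\}$. One diagonal sort attains it. In the worst case, no polynomial-time refinement of this selection gives a larger constant, even under the rank condition that makes the dense problem solvable in closed form.

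Two questions remain open. Our hardness proof uses many frontal slices, and it does not decide whether $1/\kappa$ is the NP-hardness threshold for bounded $n_3$. For $k=d+1$, a factor smaller than three still separates Theorems 5 and 6.
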